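# Monte Carlo Error Sets the Selection Threshold of LOCO-Guided Adaptive Minipatch Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

LOCO-guided Adaptive Minipatch Sampling (LAMPS) selects features using only the predictions of a black-box learner. Its known guarantee tunes a buffer constant to the unknown weakest signal, whereas in practice the buffer is close to zero. We ask what then decides which features are selected, and show that it is the Monte Carlo error of the ensemble. For sparse additive models and accurate learners, the unmodified algorithm is asymptotically a hard-thresholding rule. With $K$ minipatches per iteration, each containing about $m$ of the $M$ features, the threshold has order $\sqrt{M\log M/(mK)}$. We determine its sharp constant, which depends on neither the sample size nor the learner. Exact recovery therefore holds in a window of ensemble sizes: too few minipatches lose weak signals, and too many admit correlated proxies. Too many can also hurt when all features are independent. For least squares with $N$ observations and a vanishing buffer, LAMPS passes from exact recovery to $M^{1-o(1)}$ false positives as $K$ crosses the order $N^2/\log M$.

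## 1 Introduction

The size of a randomized ensemble is usually treated as a computational budget. For prediction under a convex loss this is justified, since adding members never increases the expected loss (Mattei and Garreau, 2025). The same view is commonly carried over to ensembles that select features. We show that for LAMPS (Liu and Zheng, 2026), the ensemble size is instead the regularization parameter. Appendix A discusses related work.

### 1.1 LAMPS and Its Buffer

The leave-one-covariate-out (LOCO) importance of a feature is the increase in prediction error caused by withholding it (Lei et al., 2018). It can be read off an ensemble trained on minipatches, which are random subsets of observations and features (Gan et al., 2026). LAMPS subtracts the smallest LOCO score from all scores and adds a buffer $c_0/M$. It then rescales the results to obtain the next feature sampling probabilities, and finally selects the features whose probabilities are large.

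Theorem 2 of Liu and Zheng (2026) proves exact recovery when $c_0$ is of order $m$ times the smallest signal variance. In that analysis $c_0/m$ acts as an oracle threshold, and Monte Carlo error is a nuisance. Accordingly, their Section 2.1 advises that increasing $K$ can only help. However, they recommend a small buffer and fix $c_0=0.01$ in all experiments. This leaves a basic question: *what supplies the threshold when the buffer does not?*

### 1.2 From Ensemble Size to Selection Threshold

In a finite ensemble, some noise features happen to be sampled together with the signals less often than expected. Their scores are then negative, even for a perfect learner. Subtracting the most negative score gives every feature a baseline weight, and a signal is selected only if it beats this baseline. The baseline shrinks as $K$ grows.

Its size is governed by a feedback loop. A noise feature with a high score is sampled more often in the next iteration. Its next score is then more variable, and so is more likely to be the minimum. We solve this loop asymptotically.

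**Contribution and organization.** Section 2 recalls the algorithm, and Section 3 contains the results.

- Section 3.1 finds the shift to first order. It also shows that $m/M=\delta/4$, where $\delta$ is the probability cap, is the exact boundary for excluding independent noise features.
- Section 3.2 identifies the selected set and gives matching necessary and sufficient conditions on $K$ for exact recovery. The result allows $c_0=0.01$ and minipatches containing a fixed fraction of the observations. It assumes nothing about the sampling path.
- Section 3.3 treats least squares. A suitable $K$ recovers signals of variance just above $\log M/N$, while a larger $K$ destroys recovery.

## 2 The LAMPS Procedure

We observe i.i.d. pairs $(X_i,Y_i)_{i=1}^N$ with $X_i\in\mathbb R^M$. Let $p=m/M$, fix $\delta\in(0,1)$, and start from $q^{(0)}=(p,\dots,p)$. Iteration $b=1,\dots,B$ has two steps.

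- **Training and scoring.** Draw $K$ independent minipatches $(I_k,F_k)$. The set $I_k$ is a uniform $n$-subset of $[N]$. Independently, $F_k$ includes each feature $j$ with probability $q_j^{(b-1)}$, independently over $j$. Let $\mu_{I,F}$ be the predictor fitted on $(I,F)$. Let $\hat\mu(i)$ be the average of $\mu_{I_k,F_k}(X_i)$ over those $k$ with $i\notin I_k$, and let $\hat\mu^{-j}(i)$ be the average over those that also have $j\notin F_k$. Set
$$\hat\Delta_j^{(b)}=\frac1N\sum_{i=1}^N\Big[\big(Y_i-\hat\mu^{-j}(i)\big)^2-\big(Y_i-\hat\mu(i)\big)^2\Big].$$
- **Updating.** With $\lambda_b$ chosen so that the probabilities sum to $m$, set
$$q_j^{(b)}=\min\Big\{\delta,\ \frac{\hat\Delta_j^{(b)}+h_b}{\lambda_b}\Big\},\qquad h_b=\frac{c_0}{M}-\min_l\hat\Delta_l^{(b)}.\tag{1}$$

The output is $\hat S=\{j:q_j^{(B)}>\delta/2\}$. Equation (1) is an equivalent form of Algorithm 2 of Liu and Zheng (2026). We call $h_b$ the *shift*.

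Let $\mu_F^*=E[Y\mid X^{(F)}]$. The original algorithm redraws empty feature sets. For the analysis we keep them, and we set $\mu_{I,F}=\mu_F^*$ whenever $|F|\notin[1,2m]$. This changes a run with probability at most $2KBe^{-m/3}$, which tends to zero in all our results.

We also need the scores of an infinite ensemble. On $\mathbb R^N$ write $\langle a,a'\rangle=N^{-1}\sum_ia_ia_i'$, with norm $\|\cdot\|$. Let $\mathbb E$ average over one minipatch drawn with probabilities $q$, with the data held fixed. Let $\bar\mu_F(i)$ be the average of $\mu_{I,F}(X_i)$ over $I\not\ni i$, and define
$$\bar\mu=\mathbb E\bar\mu_F,\qquad D_j=\mathbb E[\bar\mu_{F\cup j}-\bar\mu_{F\setminus j}],\qquad \xi_j(q)=2\langle Y-\bar\mu,D_j\rangle+q_j\|D_j\|^2.$$
Then $\hat\Delta_j\to q_j\xi_j(q)$ as $K\to\infty$. Define $\mu_q^*$, $D_j^*$ and $\xi_j^*(q)$ in the same way, using $\mu_F^*$ and the population inner product. The population norm is written $\|\cdot\|_2$.

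## 3 Theoretical Guarantees

All limits are taken as $M\to\infty$. The distribution, the learner, and every hyperparameter except $\delta$ may depend on $M$. The letters $c,C$ denote positive constants.

**Assumption 1 (Additive model with proxies).** We have $Y=\sum_{j\in S}f_j(X^{(j)})+e$ and $|Y|\le1$. All summands are centered, and $e$ is independent of $X$. The sparsity $s=|S|$ satisfies $s=o(m)$ and $s=M^{o(1)}$. For a constant $c_1>0$, feature $1\in S$ has $\|f_1\|_2^2\ge c_1$. Each signal $j$ with $\|f_j\|_2^2\ge c_1$ may be paired with its own *proxy* $j'\notin S$, with any joint law. Let $T$ be the set of signals and proxies. The pairs, the unpaired signals and the vector $X^{(T^c)}$ are mutually independent.

This combines the additive and correlated models of Liu and Zheng (2026). Signals other than the first may be arbitrarily weak, and the features outside $T$ may depend on one another. Put $\tilde f_j=E[f_j(X^{(j)})\mid X^{(j')}]$, with $\tilde f_j=0$ if $j$ has no proxy. The *effective importances* are
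$$a_j=\|f_j\|_2^2-\delta(2-\delta)\|\tilde f_j\|_2^2\quad(j\in S),\qquad a_{j'}=(1-\delta)^2\|\tilde f_j\|_2^2,\qquad a_l=0\quad(l\notin T).$$

**Assumption 2 (Hyperparameters).** We have $p\to\alpha\in[0,\delta/2)$, $n/N\le1-c$, $N\le M^C$, $B=M^{o(1)}$ and $\log(KB)=o(m)$. Moreover,
$$Kp^2/\log M\to\infty,\qquad 0<c_0=o\big(m\sqrt{\log M/K}\big).$$

The first displayed condition asks that each pair of features be sampled many times initially. The second says that the buffer is negligible. It holds for $c_0=0.01$ whenever $K\ll m^2\log M$.

**Assumption 3 (Accurate base learner).** The predictions satisfy $|\mu_{I,F}|\le1$. Define
$$\varepsilon^2=\frac sN+\max_F\ \mathbb E_I\,\frac1{N-n}\sum_{i\notin I}\big(\mu_{I,F}(X_i)-\mu_F^*(X_i)\big)^2 .$$
In probability, $\varepsilon^2/p\to0$ and
$$\sup_q\max_j\frac{|\xi_j(q)-\xi_j^*(q)|}{\xi_j^*(q)+\sqrt{\log M/K}}\to0,$$
where $q$ ranges over the vectors in $[0,\delta]^M$ with sum $m$.

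Appendix B shows that $\varepsilon=o_P(\sqrt{\log M/K})$ suffices for both limits. This permits $M\gg N$. For example, take independent centered features in $[-1,1]$, a linear model with $\|\beta\|_1\le1$ and $s\le\sqrt N$, and least squares over the unit $\ell_1$ ball. For every $F$, the held-out squared error in $\varepsilon^2$ is at most a constant times the largest error in the second moments of $(X,Y)$ on $I$ and $I^c$. Hence $\varepsilon^2=O_P(\sqrt{\log M/n})$, and for $\alpha>0$ the assumption holds throughout $\log M\ll K\ll\sqrt{n\log M}$.

### 3.1 The Shift: A Universal Law

The scale of the Monte Carlo error is determined by
$$W_q^*(F)=2E\big[(Y-\mu_q^*)(\mu_F^*-\mu_q^*)\big],\qquad v(q)=\mathbb E\,W_q^*(F)^2,\qquad v_*=v(\delta,\dots,\delta).$$
Without proxies, $v_*=4\delta(1-\delta)^3\sum_j\|f_j\|_2^4$. The feedback among noise features contributes a constant $\theta_\alpha$, defined by
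$$\theta_\alpha^{-2}=\inf\ \sum_{t\ge0}y_t^2\Big(\frac1{1+y_{t+1}}-\alpha\Big).\tag{2}$$
The infimum is over finitely supported sequences in $[0,1]$ with $y_0=1$. For $\alpha=0$ it has the form
$$\theta_0^{-2}=4\max_{0<r<1}\big(r-r^2-r^4-r^8-\cdots\big),\qquad \theta_0\approx1.080.\tag{3}$$

**Theorem 1 (Noise features and the shift).** *Under Assumptions 1–3, the following hold with probability tending to one, uniformly in $b$.*

1. **(Noise probabilities)** *For $b\le B$, we have $\max_{j\notin T}q_j^{(b)}\le(2+o(1))p$, with equality when $b\ge b_0:=2+\lceil\log_2(M/m)\rceil$. Thus $\hat S\subseteq T$ if $\alpha<\delta/4$, while $\hat S\not\subseteq T$ if $\alpha>\delta/4$ and $B\ge b_0$.*
2. **(Size of the shift)** *If $\alpha<1/4$ and $B/\log(M/m)\to\infty$, then for $B/2\le b\le B$,*
$$h_b=(\theta_\alpha+o(1))\sqrt{2p\,v_*\log M/K}.$$

### 3.2 Exact Feature Selection: A Sharp Window of Ensemble Sizes

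**Theorem 2 (The implicit threshold).** *Suppose Assumptions 1–3 hold, $\alpha<\delta/4$, and $B/\log(M/m)\to\infty$. Let*
$$\tau_K=\frac{2(\delta-2\alpha)}{\delta(4-\delta)}\;\theta_\alpha\sqrt{\frac{2v_*M\log M}{mK}}.$$
*For every fixed $\eta\in(0,1)$, with probability tending to one,*
$$\{j:a_j\ge(1+\eta)\tau_K\}\ \subseteq\ \hat S\ \subseteq\ \{j:a_j>(1-\eta)\tau_K\}.$$

The threshold involves neither $N$, $n$, the noise variance, nor the learner. Once the learner is accurate, further data do not lower it.

Let $K(a)$ be the value of $K$ at which $\tau_K=a$, namely
$$K(a)=\frac{8\theta_\alpha^2(\delta-2\alpha)^2}{\delta^2(4-\delta)^2}\cdot\frac{v_*M\log M}{m\,a^2},\qquad K(0)=\infty.$$
Since $a/\tau_K=\sqrt{K/K(a)}$, Theorem 2 gives the following.

**Corollary 1 (Recovery window).** *Let $K_-=K(\min_{j\in S}a_j)$ and $K_+=K(\max_{j\notin S}a_j)$. Under the conditions of Theorem 2:*

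1. **(Success)** *$P(\hat S=S)\to1$ if $(1+\eta)K_-\le K\le(1-\eta)K_+$.*
2. **(Failure)** *$P(\hat S=S)\to0$ if $K\le(1-\eta)K_-$ or $K\ge(1+\eta)K_+$.*

For example, take one linear signal and a proxy with $E[X^{(1)}\mid X^{(2)}]=\rho X^{(2)}$, both of unit variance. Then $K_+\asymp M\log M/(m\rho^4)$. With $\alpha>0$, $\rho=M^{-1/10}$ and $N=M^3$, both sides of this transition satisfy our assumptions for the oracle learner and $c_0=0.01$. Increasing $K$, and changing nothing else, takes the recovery probability from one to zero.

**Remark 1 (Comparison with the existing guarantee).** Besides the tuned buffer, Liu and Zheng (2026) require $n/N\lesssim1/\log M$, a nearly data-independent sampling path, and a condition on the lowest-scoring feature (their Assumptions 6, 8 and 10). Theorem 2 needs none of these and includes a converse. In exchange, it needs one strong signal, $s=M^{o(1)}$, accuracy that is uniform over $F$, and pair coverage. Neither set of assumptions contains the other.

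### 3.3 Too Many Minipatches with Independent Features

Without proxies, $K_+=\infty$. However, Assumption 3 eventually fails as $K$ grows, because the Monte Carlo error falls below the statistical error of the scores. The algorithm itself can fail at that point.

**Theorem 3 (Least squares).** *Let the features be independent uniform signs, and let $Y=\beta^\top X+e$ with $\|\beta\|_1\le1/4$, $|\beta_1|\ge c$ and $s=M^{o(1)}$. Let $e$ be independent of $X$, with a fixed nondegenerate centered law on $[-1/4,1/4]$. The learner is least squares without intercept, with predictions clipped to $[-1,1]$. Suppose that*
$$p\to\alpha\in(0,\delta/4),\qquad M^8\le N\le M^C,\qquad c\le n/N\le1-c,$$
*and that $B\to\infty$, $B=M^{o(1)}$, $\log K=o(M)$ and $0<c_0=o(m\log M/N)$.*

1. **(Recovery)** *If $\log M\ll K\ll N^2/\log M$, the conclusion of Theorem 2 holds. In particular, $P(\hat S=S)\to1$ whenever*
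$$\frac{\log M}{\min_{j\in S}\beta_j^4}\ \ll\ K\ \ll\ \frac{N^2}{\log M}.$$
2. **(Breakdown)** *If $s=1$ and $K\gg N^2/\log M$, then with probability tending to one LAMPS selects $M^{1-o(1)}$ noise features.*

The window in part 1 is nonempty as soon as $\min_{j\in S}\beta_j^2\gg\log M/N$. This is the usual information-theoretic scale for support recovery (see Wainwright, 2009, for the Gaussian model). The guarantee of Liu and Zheng (2026) requires $\min_{j\in S}\beta_j^2\gtrsim\sqrt{n\log M/N}$.

### 3.4 Proof Sketch

**Dynamics of the noise features.** To first order, the score of a noise feature is the sample covariance, across minipatches, between its inclusion indicator and $W^*$. These covariances are conditionally independent and nearly Gaussian. Their maximum and minimum have the same magnitude, which gives the factor 2 in Theorem 1. Over any fixed number of iterations, the standardized noise histories fill out a unit ball. Optimizing over this ball gives a recursion for the shift. The recursion is a contraction for $\alpha<1/4$, and its fixed point is (2).

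**Dynamics of the signals.** Once the shift has settled, so has $\lambda_b$. A weak feature then follows the map $q\mapsto p+q(2-q)a_j/\lambda_b$, whose fixed point exceeds $\delta/2$ asymptotically when $a_j>\tau_K$.

**Breakdown.** With one signal, the statistical part of a least squares noise score is close to a nonnegative quadratic form. It has a long right tail and almost no left tail. When it dominates, the minimum score no longer calibrates the maximum.

## 4 Discussion

With a negligible buffer, choosing $K$ in LAMPS amounts to choosing a threshold. At the values $\delta=0.8$ and $\alpha=0.12$ used by Liu and Zheng (2026), we have $\theta_\alpha\approx1.175$. Without proxies, this gives
$$\tau_K\approx0.34\,\Big(\sum_j\|f_j\|_2^4\Big)^{1/2}\sqrt{\log M/K}.$$
For a single iteration, the constant is $3.09$ instead (Remark 2). Adaptation thus lowers the threshold about ninefold. Their rule for $K$ depends only on the two subsampling ratios, so the resulting threshold does not decrease with the sample size.

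Our results are asymptotic, and we report no simulations. They concern a prescribed $B$, and do not cover data-driven stopping. They also exclude learners that are very noisy on each minipatch, which add a further term to the Monte Carlo variance. Models without a strong signal, and the sharp constant in Theorem 3, remain open.

## Appendix A: Additional Related Work

**Negative importance scores.** Using negative scores to gauge noise is an established device for random forests (Strobl et al., 2009; Janitza et al., 2018). Closest in spirit to our finding, Strobl and Zeileis (2008) showed that the power of a test for forest importance depends on the number of trees. That test divides by a Monte Carlo standard error explicitly. In LAMPS the dependence is implicit and feeds back into the sampling.

**Ensemble size.** Probst and Boulesteix (2018) and Mattei and Garreau (2025) study when prediction error is monotone in ensemble size. Lopes et al. (2019) measure the Monte Carlo fluctuations of squared error and variable importance. Up to sign, our $W^*$ is the linear term that they use for the squared error.

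**Adaptive minipatches.** Cheng and Zheng (2026) prove the validity of LOCO intervals after the LAMPS update. They take $K$ large, keep an assumption on the lowest-scoring feature, and do not study the selected set.

## Appendix B: Notation and Tools for the Proofs

Put $L=\log M$ and $u=\sqrt{L/K}$. Assumption 2 gives $u=o(p)$ and $c_0/M=o(pu)$. Let $\kappa=\sqrt{u/p}\to0$, and call $j$ *strong* if $a_j\ge\kappa$. For large $M$, feature 1 and all signals with proxies are strong.

Write $\mathbb P_K$ for the average over one iteration's minipatches. For a single minipatch, let $A_j=\mathbf 1(j\in F)$, $R(i)=\mathbf 1(i\notin I)/(1-n/N)$ and $\mu(i)=\mu_{I,F}(X_i)$. Products of vectors are entrywise. Thus $\mathbb ER=1$ and $\mathbb E[R\mu]=\bar\mu$.

**Conditioning on the data.** There are at most $4^{2s}$ distinct inner products $\langle Y-\mu_F^*,Y-\mu_{F'}^*\rangle$. By Hoeffding's inequality, all lie within $O_P(\sqrt{s/N})$ of their population values. After enlarging $\varepsilon$ by a slowly growing factor, we may therefore condition on data for which these errors are at most $\varepsilon$ and Assumption 3 holds deterministically. Jensen's inequality gives $\|\bar\mu_F-\mu_F^*\|\le\varepsilon$ for every $F$. Expanding the inner products yields, uniformly in $q$ and $j$,
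$$|\xi_j-\xi_j^*|\le C\varepsilon,\qquad \|D_j\|^2\le\|D_j^*\|_2^2+C\varepsilon.\tag{4}$$
This proves the sufficient condition stated after Assumption 3.

**Probability conventions.** We write *w.h.p.* for conditional probability $1-o(1/B)$ given the earlier iterations. All $o(\cdot)$ terms are uniform in $j$, $b$ and $q$. A statement that holds w.h.p. for each fixed tolerance also holds w.h.p. for some tolerance tending to zero.

**Tail bounds.** For a bounded minipatch variable $Z$, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
$$|(\mathbb P_K-\mathbb E)Z|\le C\big(\sqrt{\ell\,\mathbb EZ^2/K}+\ell/K\big).\tag{5}$$
Next, let $Z$ be a sum of independent centered variables bounded by $d$, and let $V=\operatorname{Var}Z$. If $t^2/V\to\infty$ and $td/V\to0$ with $t>0$, then
$$P(Z\ge t)=\exp\{-(1+o(1))\,t^2/(2V)\}.\tag{6}$$
The upper bound is Bernstein's, and the lower bound is Kolmogorov's (Ledoux and Talagrand, 1991, Lemma 8.1).

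## Appendix C: Proofs of Theorem 1 and Its Auxiliary Lemmas

Let $x_j=q_j/p$ and $\sigma(x)=\sqrt{x/(1-\alpha x)}$. Fix $\bar x\in(2,3]$ with $\alpha\bar x<\delta$. Call a vector $q\in[0,\delta]^M$ with sum $m$ *regular* if $q_1=\max_jq_j$ and $x_j\le\bar x$ for all $j\notin T$. We use three lemmas, proved in Section C.2.

**Lemma 1 (Oracle quantities).** *Let $q\in[0,\delta]^M$ and $a_j(q)=\|D_j^*\|_2^2$.*

1. *We have $\xi_j^*(q)=(2-q_j)a_j(q)$ and $a_j(q)\ge a_j$.*
2. *Flipping $A_j$ changes $W_q^*$ by at most $Ca_j$. If $q_1=\max_jq_j$, then $v(q)\asymp q_1$. In particular, $v_*\asymp1$.*
3. *If $q_j=\delta$ for all strong $j$, then $v(q)=v_*+o(1)$, and $a_j(q)=a_j$ for all other $j$.*

**Lemma 2 (Linearization).** *Suppose that $|Y|,|\mu_{I,F}|\le1$, $n/N\le1-c$, $N\le M^C$ and $u\to0$. Let $W=2\langle Y-\bar\mu,R(\mu-\bar\mu)\rangle$. For any $q\in[0,\delta]^M$, with probability at least $1-1/M$, all $j$ satisfy*
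$$\hat\Delta_j=q_j\xi_j+\frac{(\mathbb P_K-\mathbb E)[(A_j-q_j)W]}{1-q_j}+O\big(uq_j\|D_j\|+u^2\big)=q_j\xi_j+O(u).$$

**Lemma 3 (One iteration).** *Let $q$ be regular, and put*
$$H=u\sqrt{2p\,v(q)},\qquad G_j=\frac{(\mathbb P_K-\mathbb E)[(A_j-q_j)W_q^*]}{1-q_j}.$$

1. *W.h.p., $\hat\Delta_j=G_j+o(H)$ for all $j\notin T$, and*
$$\hat\Delta_j=(1+o(1))\,q_j(2-q_j)a_j(q)+o\big(H\sqrt{1+x_j}\big)\quad\text{for all }j\in T.\tag{7}$$
2. *Given the sets $(F_k\cap T)_k$, the variables $(G_j)_{j\notin T}$ are independent. W.h.p. these sets are such that, conditionally on them and uniformly for $t$ in compact subsets of $(0,\infty)$,*
$$P(\pm G_j\ge tH)\le M^{-t^2/\sigma(x_j\vee0.1)^2+o(1)},$$
*with equality if $x_j\ge0.1$.*
3. *At least $M/(3L)$ features $j\notin T$ have $x_j\ge1-o(1)$. There is a number $\theta(q)\in[1-o(1),C]$ such that w.h.p., for both signs, $\max_{j\notin T}(\pm G_j)=(\theta(q)+o(1))H$. Also, w.h.p., $G_j=o(H)$ for all but $o(M)$ features $j\notin T$.*

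### C.1 Proof of Theorem 1

Write $H_b$ and $\vartheta_b$ for the values of $H$ and $\theta(q)$ at $q=q^{(b-1)}$.

**Step 1: Regularity persists.** We show by induction that $q^{(b)}$ is regular and that, for $b\ge1$, every strong feature has probability $\delta$. The initial vector is regular. In each iteration we may thus assume that $q$ is regular and that $q_j=q_1$ for all strong $j$. We omit the index $b$.

Lemma 3 gives $h\ge(\vartheta-o(1))H$. Hence $|\hat\Delta_j|/h\le1+o(1)$ for every $j\notin T$, and this ratio is $o(1)$ for all but $o(M)$ of them. Substitute $\lambda=th/p$ into (1), for a fixed $t$ near 1. Since $|T|=o(m)$, the resulting probabilities sum to $m/t+o(m)$. The sum is monotone in $\lambda$, so
$$\lambda_b=(1+o(1))\frac{h_b}p,\qquad x_j^{(b)}=\min\Big\{\frac\delta p,\ (1+o(1))\Big(1+\frac{\hat\Delta_j^{(b)}}{h_b}\Big)\Big\}.\tag{8}$$
In particular, $x_j^{(b)}\le2+o(1)$ for $j\notin T$.

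Next, Lemma 3, $v\asymp q_1$ and $c_0/M=o(H)$ give $h\le CH\sqrt{x_1}\le Cuq_1$. Therefore $\lambda\le Cuq_1/p$. For strong $j$, (7) gives $\hat\Delta_j+h\ge q_1(\kappa/2-Cu)$. It follows that
$$(\hat\Delta_j+h)/\lambda\ge c\kappa p/u=c/\kappa\to\infty,$$
so $j$ reaches the cap. A union bound over the iterations completes the induction.

**Step 2: Noise features determine the shift.** By Lemma 1, for $b\ge2$ we have $H_b=(1+o(1))H_*$, where $H_*=u\sqrt{2pv_*}$. Fix $j\in T$.

If $pa_j\ge H_*/8$, then (7) gives
$$\hat\Delta_j/H_*\ge x_j/9-o\big(\sqrt{1+x_j}\big)\ge-o(1).$$
If $pa_j<H_*/8$, then $j$ is not strong, because $p\kappa/H_*\to\infty$. Now (7), (8) and $h_b\ge(1-o(1))H_*$ give $x_j^{(b)}\le2+x_j^{(b-1)}/2$. Since $x_j^{(1)}\le1/p$, we have $x_j^{(b-1)}\le5$ for $b\ge b_0$. Hence again $\hat\Delta_j^{(b)}\ge-o(H_*)$. Consequently,
$$h_b=(\vartheta_b+o(1))H_*\qquad(b_0\le b\le B).\tag{9}$$
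By (8) and Lemma 3, $\max_{j\notin T}x_j^{(b)}=2+o(1)$ for these $b$. This proves part 1.

**Step 3: Noise histories.** For $y\ge0$ let $g(y)=\sigma(1+(y\wedge1))$. For $j\notin T$ define
$$y_j^{(b)}=(x_j^{(b)}-1)_+\wedge1,\qquad \zeta_j^{(b)}=\frac{(G_j^{(b)})_+}{H_b\,g(y_j^{(b-1)})}.$$
For $b\ge b_0$, equations (8) and (9) and Lemma 3 give
$$y_j^{(b)}=\Big(1\wedge\frac{\zeta_j^{(b)}g(y_j^{(b-1)})}{\vartheta_b}\Big)+o(1),\qquad \vartheta_b=\max_{j\notin T}\zeta_j^{(b)}g(y_j^{(b-1)})+o(1).\tag{10}$$
Set $\zeta^{(b)}=0$ if a w.h.p. event failed in an earlier iteration, or if the event of Lemma 3(2) fails in iteration $b$. With probability $1-o(1)$ this changes nothing. For fixed $z>0$, the conditional probability of $\zeta_j^{(b)}\ge z$ is then always at most $M^{-z^2+o(1)}$. Outside the exceptional events, equality holds if $x_j^{(b-1)}\ge1-o(1)$.

Fix $k\ge1$. The following two facts hold with probability $1-o(1)$, simultaneously for $b_0+k\le b\le B$. They adapt the classical description of Gaussian sample clouds (see Davis et al., 1988).

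*(a) Every $j\notin T$ has $\sum_{t=0}^k(\zeta_j^{(b-t)})^2\le1+o(1)$.* A history of norm greater than $1+\eta$ dominates, coordinatewise, a point $z$ of a fixed finite grid with Euclidean norm $|z|\ge1+\eta/2$. By successive conditioning, this has probability at most $M^{-|z|^2+o(1)}$. Take a union bound over $z$, $j$ and $b$.

*(b) For any fixed $z\in(0,1)^{k+1}$ with $|z|<1$, some $j\notin T$ has $\zeta_j^{(b-t)}\ge z_t$ for all $0\le t\le k$.* Start with the $M^{1-o(1)}$ features having $x_j^{(b-k-1)}\ge1-o(1)$. By conditional independence and a Chernoff bound, w.h.p. at least $M^{1-z_k^2-o(1)}$ of them have $\zeta_j^{(b-k)}\ge z_k$. By (8), these again have $x_j^{(b-k)}\ge1-o(1)$. Repeating the argument leaves at least $M^{1-|z|^2-o(1)}$ features.

**Step 4: A contraction.** For $z\in[0,\infty)^{k+1}$ and $\theta>0$, set $y_{k+1}=0$ and $y_t=z_tg(y_{t+1})/\theta$ for $t=k,\dots,1$. Define
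$$\psi(z,\theta)=z_0\,g(y_1),\qquad \Psi_k(\theta)=\max_{|z|\le1}\psi(z,\theta)\ge1.$$
The function $\psi$ is continuous. It is nondecreasing in $z$ and nonincreasing in each occurrence of $\theta$. Suppose $|z|\le2$ and $\theta\ge1/2$. Since $g$ is Lipschitz, raising $y_{k+1}$ within $[0,1]$ raises $\psi$ by at most $\prod_{t=0}^k(Cz_t)$. By the AM–GM inequality, this is at most $\epsilon_k:=(2C/\sqrt k)^{k+1}$, which tends to zero.

Now unroll (10) over $k$ iterations. Applying (a), and applying (b) on a finite net, gives
$$\Psi_k\Big(\max_{1\le t\le k}\vartheta_{b-t}\Big)-o(1)\ \le\ \vartheta_b\ \le\ \Psi_k\Big(\min_{1\le t\le k}\vartheta_{b-t}\Big)+\epsilon_k+o(1).\tag{11}$$
The function $g$ is constant on $[1,\infty)$, and on $(0,1)$ it satisfies
$$\frac{d\log g}{d\log y}=\frac{y}{2(1+y)(1-\alpha(1+y))}\le\chi:=\frac1{4(1-2\alpha)}<\frac12 .$$
Dividing $\theta$ by $r\ge1$ therefore multiplies $\psi$ by at most $r^{\chi+\chi^2+\cdots}=r^\gamma$, where $\gamma=1/(3-8\alpha)<1$. Hence $\log\theta\mapsto\log\Psi_k(\theta)$ is a $\gamma$-contraction.

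Let $J_k$ be the infimum (2) restricted to sequences that vanish after index $k$. Its summands equal $y_t^2/g(y_{t+1})^2$. We have $\Psi_k(\theta)\ge\theta$ if and only if $\theta^2J_k\le1$. For one direction, take $z_t=\theta y_t/g(y_{t+1})$. For the other, truncate at 1 the $y_t$ generated by a maximizing $z$. Thus the fixed point of $\Psi_k$ is $J_k^{-1/2}$, which tends to $\theta_\alpha$.

The numbers $d_b=|\log(\vartheta_b\sqrt{J_k})|$ are bounded. By (11), $d_b\le\gamma\max_{1\le t\le k}d_{b-t}+\epsilon_k+o(1)$. Hence
$$d_b\le C\gamma^{\lfloor(b-b_0)/k\rfloor}+\frac{\epsilon_k+o(1)}{1-\gamma}.$$
For $b\ge B/2$ we have $b-b_0\to\infty$. Let $M\to\infty$ and then $k\to\infty$ to obtain $\vartheta_b=\theta_\alpha+o(1)$. With (9), this proves part 2. ∎

**Proof of (3).** Let $r\in(0,1)$ and $r_t=r^{2^t}$. The AM–GM inequality gives
$$\frac{y_t^2}{1+y_{t+1}}\ge4r_ty_t-4r_{t+1}(1+y_{t+1}).$$
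Summing over $t$ gives the lower bound $4(r-r^2-r^4-\cdots)$. Equality holds when $y_t=2r_t(1+y_{t+1})$. The bounded solution of this recursion is decreasing and has $y_0=2r+4r^3+8r^7+\cdots$. This equals 1 at the maximizing $r$. Truncations of that solution approach the bound. ∎

### C.2 Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** By independence, $\mu_F^*=\sum_{j\in S}[A_jf_j+(1-A_j)A_{j'}\tilde f_j]$, where terms involving an absent proxy vanish. Therefore
$$Y-\mu_q^*=e+\sum_{j\in S}(1-q_j)(f_j-q_{j'}\tilde f_j),\qquad D_j^*=f_j-q_{j'}\tilde f_j,\qquad D_{j'}^*=(1-q_j)\tilde f_j,$$
and $D_l^*=0$ outside $T$. Since $E[f_j\tilde f_j]=\|\tilde f_j\|_2^2$, every feature $l$ satisfies $E[(Y-\mu_q^*)D_l^*]=(1-q_l)a_l(q)$. Moreover,
$$a_j(q)=\|f_j\|_2^2-q_{j'}(2-q_{j'})\|\tilde f_j\|_2^2,\qquad a_{j'}(q)=(1-q_j)^2\|\tilde f_j\|_2^2.$$
This proves part 1 and the last claim of part 3.

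Up to an additive constant, the centered variable $W_q^*$ equals
$$2\sum_{j\in S}(1-q_j)\Big\{\big(\|f_j\|_2^2-q_{j'}\|\tilde f_j\|_2^2\big)A_j+(1-q_{j'})\|\tilde f_j\|_2^2(1-A_j)A_{j'}\Big\}.$$
The summands are independent. The bound on flips follows from $a_j\ge(1-\delta)^2\|f_j\|_2^2$ and the formula for $a_{j'}$. The Efron–Stein inequality then gives $v(q)\le C\sum_lq_la_l^2\le C\max_lq_l$. Conditioning the first summand on $A_{1'}=0$, if there is a proxy, gives $v(q)\ge cq_1$. This proves part 2.

For part 3, compare the variance of summand $j$ at $q$ and at $(\delta,\dots,\delta)$. The two can differ only if $j$ or $j'$ is not strong. In that case $\|f_j\|_2^2$ or $\|\tilde f_j\|_2^2$, respectively, is $O(\kappa)$, and the difference is $O(\kappa\|f_j\|_2^2)$. Summing over $j$ gives $O(\kappa)$. ∎

**Proof of Lemma 2.** Let $\hat d_j=\hat\mu-\hat\mu^{-j}$. Since $\mathbb P_K[R(\mu-\hat\mu)]=0$,
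$$\hat d_j=\frac{\mathbb P_K[(A_j-q_j)R(\mu-\hat\mu)]}{\mathbb P_K[(1-A_j)R]},\qquad \hat\Delta_j=2\langle Y-\hat\mu,\hat d_j\rangle+\|\hat d_j\|^2.$$
Let $t_j=\mathbb P_K[(A_j-q_j)R(\mu-\bar\mu)]/(1-q_j)$, whose mean is $q_jD_j$. By Hoeffding's inequality and a union bound over $i$ and $j$, all entries of
$$\hat\mu-\bar\mu,\qquad \mathbb P_K[(1-A_j)R]-(1-q_j),\qquad \mathbb P_K[(A_j-q_j)R],\qquad t_j-q_jD_j$$
are $O(u)$ with probability at least $1-1/M$. Hence, entrywise, $\hat d_j=t_j+O(uq_j|D_j|+u^2)$. Substituting gives
$$\hat\Delta_j=q_j\xi_j+2\langle Y-\bar\mu,\ t_j-q_jD_j\rangle+O\big(uq_j\|D_j\|+u^2\big).$$
The middle term is the one in the statement, and it is $O(u)$. ∎

**Proof of Lemma 3.** Regularity gives $v\asymp q_1\ge p$. Hence
$$u^2=o(H),\qquad \varepsilon^2=o(v),\qquad H\sqrt{x_j}=u\sqrt{2q_jv}\ge c\,uq_j.\tag{12}$$

*Part 1.* Fix $F$. The variable $W$ is the average over $I^c$ of $2(Y-\bar\mu)(\mu-\bar\mu)$. We make three replacements: $(\mu,\bar\mu)$ by $(\mu_F^*,\mu_q^*)$, the average over $I^c$ by the average over $[N]$, and that average by its population value. Their root mean square costs over $I$ are $O(\varepsilon)$, $O(N^{-1/2})$ and $O(\varepsilon)$. Thus $\mathbb E_I(W-W_q^*(F))^2\le C\varepsilon^2$ for every $F$. By (5) with $\ell=3L$, replacing $W$ by $W_q^*$ in Lemma 2 costs
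$$O\big(\sqrt{q_j}\,\varepsilon u+u^2\big)=o\big(H\sqrt{1+x_j}\big).$$

By Assumption 3, replacing $q_j\xi_j$ by $q_j\xi_j^*$ costs $o(q_ja_j(q)+q_ju)$. The remainder $uq_j\|D_j\|$ obeys the same bound, by (4) and the inequality $u\sqrt a\le\sqrt u\,(a+u)$. With (12), this proves the claim for $j\notin T$.

For $j\in T$ it remains to bound $G_j$. Lemma 1(2) gives $\mathbb E[(A_j-q_j)^2W_q^{*2}]\le Cq_j(v+a_j^2)$. Apply (5) with $\ell=\log(|T|B)+\sqrt L=o(L)$. W.h.p., for all $j\in T$,
$$G_j=o\big(u\sqrt{q_jv}+u\sqrt{q_j}\,a_j+u^2\big).$$
Since $2u\sqrt{q_j}\,a_j\le q_ja_j+u^2$, this proves (7).

*Part 2.* The variable $W_q^*$ depends only on $F\cap T$. By (5), w.h.p. $\mathbb P_KW_q^{*2}=(1+o(1))v$. Given $(F_k\cap T)_k$, the $G_j$ with $j\notin T$ are independent. Each is a sum of independent centered terms of size $O(1/K)$, with variance
$$\frac{q_j\,\mathbb P_KW_q^{*2}}{K(1-q_j)}=(1+o(1))\frac{\sigma(x_j)^2H^2}{2L}.$$
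For $x_j\ge0.1$, (6) applies because $L/(KH)=u^2/H\to0$. For smaller $x_j$, use Bernstein's inequality with the variance bound at $x_j=0.1$.

*Part 3.* We have $\sum_{j\notin T}x_j\ge M(1-|T|/m)$, and each term is at most 3. So at least $M/(3L)$ of these features have $x_j\ge1-|T|/m-1/L$. Define $\theta=\theta(q)>0$ by
$$\sum_{j\notin T}M^{-\theta^2/\sigma(x_j\vee0.1)^2}=1.$$
Then $1-o(1)\le\theta\le\sigma(\bar x)$, and the terms with $x_j<0.1$ sum to $o(1)$.

Fix a small $\eta>0$ and a sign. By part 2, the probabilities $P(\pm G_j\ge(\theta+\eta)H)$ sum to at most $M^{-c\eta}$. The probabilities $P(\pm G_j\ge(\theta-\eta)H)$ sum to at least $M^{c\eta}$. A union bound and independence, respectively, give the two bounds on the maximum. Finally, the expected number of $j\notin T$ with $|G_j|\ge\eta H$ is at most $M^{1-c\eta^2}$. Markov's inequality and $B=M^{o(1)}$ give the last claim. ∎

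## Appendix D: Proof of Theorem 2

Features outside $T$ are excluded by Theorem 1. Strong features are selected by Step 1, and they satisfy $a_j\ge\kappa\gg\tau_K$.

Let $j\in T$ not be strong, and put $\lambda_*=\theta_\alpha H_*/p$. Suppose $b\ge B/2$, and write $q=q_j^{(b-1)}$. Theorem 1, (7), (8) and the bound $p\sqrt{1+x_j}\le p+q$ give
$$q_j^{(b)}=\min\big\{\delta,\ (1+o(1))\phi_j(q)+o(q)\big\},\qquad \phi_j(q)=p+q(2-q)a_j/\lambda_*.$$
On $(0,\delta]$, $\phi_j(q)$ is nondecreasing and $\phi_j(q)/q$ is decreasing. Since $\tau_K=\lambda_*(1-2\alpha/\delta)/(2-\delta/2)$,
$$\frac{\phi_j(\delta/2)}{\delta/2}=\frac{2\alpha}\delta+\Big(1-\frac{2\alpha}\delta\Big)\frac{a_j}{\tau_K}+o(1).$$

Suppose $a_j\ge(1+\eta)\tau_K$. There are constants $q_+\in(\delta/2,\delta)$ and $c>0$, independent of $j$, with $\phi_j(q_+)\ge(1+2c)q_+$. The two monotonicity properties give $\phi_j(q)\ge\max\{p,(1+2c)(q\wedge q_+)\}$. Therefore
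$$q_j^{(b)}\ge\min\big\{q_+,\ \max\{p/2,\ (1+c)q_j^{(b-1)}\}\big\}.$$
After $O(\log(1/p))=o(B)$ further iterations, the probability is at least $q_+$ and stays so. Hence $j\in\hat S$.

Suppose $a_j\le(1-\eta)\tau_K$. There are constants $q_-\in(0,\delta/2)$ and $c>0$ with $\phi_j(q_-)\le(1-2c)q_-$. Hence $q_j^{(b)}\le(1-c)\max\{q_j^{(b-1)},q_-\}$. After $O(1)$ further iterations, the probability is below $q_-$ and stays so. Hence $j\notin\hat S$. ∎

**Remark 2 (One iteration).** Suppose $0<\alpha<\delta/4$ and there are no proxies. In the first iteration, all $x_j$ equal 1 and $v=4p(1-p)^3\sum_ja_j^2$. Lemma 3 gives $h_1=(\sigma(1)+o(1))H_1$. By (7) and (8), the conclusion of Theorem 2 holds for $B=1$ with threshold
$$\frac{\sqrt2\,(\delta-2\alpha)(1-\alpha)}{\alpha(2-\alpha)}\Big(\sum_ja_j^2\Big)^{1/2}\sqrt{\log M/K}.$$

## Appendix E: Proofs of Theorem 3 and Its Auxiliary Lemma

Let $\nu=\sqrt{L/N}$, so that $M^3\nu\to0$ and $1/N=o(\nu^2)$. Let $\mathbf x_j$ be the $j$th column of the design. Put $w_j=\langle\mathbf x_j,e\rangle$ and $\Gamma_{jl}=\langle\mathbf x_j,\mathbf x_l\rangle-\mathbf 1(j=l)$, so that $\Gamma_{jj}=0$. With probability tending to one, all entries of $w$ and $\Gamma$ are $O(\nu)$. We work on this event. Define
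$$V_j(F)=\beta_j+w_j+\sum_{l\notin F}\beta_l\Gamma_{lj}=\beta_j+O(\nu).$$

**Lemma 4 (Least squares scores).** *Let $F,F'$ be independent subsets of $[M]\setminus\{j\}$ drawn with probabilities $q$. Uniformly in $q$ and $j$,*
$$\xi_j(q)=2\,\mathbb E\big[V_j(F)V_j(F\cup F')\big]-q_j\big(\mathbb EV_j(F)\big)^2+o(\nu^2+\beta_j^2).$$
*Moreover, $\varepsilon\to0$.*

**Proof of Theorem 3.** *Part 1.* Here $\nu^2=o(u)$ and $\xi_j^*=(2-q_j)\beta_j^2$. By Lemma 4,
$$|\xi_j-\xi_j^*|\le C\nu(|\beta_j|+\nu)+o(\beta_j^2)=o(\beta_j^2+u).$$
Also $c_0=o(m\nu^2)=o(mu)$. Assumptions 1–3 hold, so Theorem 2 applies.

*Part 2.* Here $u=o(\nu^2)$. By Lemma 2, with probability tending to one, $\hat\Delta_j=q_j\xi_j+o(\nu^2)$ for all $j$ in every iteration. For $j\ne1$, put $y=(1-q_1)\beta_1\Gamma_{1j}$. Lemma 4 gives
$$\begin{aligned}\xi_j&=2\big(w_j^2+(2-q_1)w_jy+y^2\big)-q_j(w_j+y)^2+o(\nu^2)\\&=\Big(2-q_j-\frac{q_1}2\Big)(w_j+y)^2+\frac{q_1}2(w_j-y)^2+o(\nu^2).\end{aligned}$$
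Hence
$$q_1w_j^2-o(\nu^2)\ \le\ \xi_j\ \le\ C(w_j^2+\Gamma_{1j}^2)+o(\nu^2).\tag{13}$$
Also $\xi_1\ge c$. By Markov's inequality, $\sum_{j\ne1}(w_j^2+\Gamma_{1j}^2)=O_P(M/N)=o_P(M\nu^2)$.

So in every iteration, all scores are at least $-o(\nu^2)$ and the average noise score is $o(\nu^2)$. This gives $|h_b|=o(\nu^2)$. By (1),
$$(m-\delta)\lambda_b\le\sum_{j\ne1}(\hat\Delta_j+h_b)=o(M\nu^2),$$
and therefore $\lambda_b=o(\nu^2)$.

Fix $t>0$ and let $Q=\{j\ne1:w_j^2\ge t\nu^2\}$. Suppose all features in $Q\cup\{1\}$ have probability at least $p$, as they do initially. By (13), each of them has $\hat\Delta_j+h_b\ge(p^2t-o(1))\nu^2$ and is sent to the cap. By induction, $Q\subseteq\hat S$.

Given the errors $e_i$, the $w_j$ are independent. By (6), each $j\neq 1$ lies in $Q$ with probability $M^{-t/(2\operatorname{Var}e)+o(1)}$. For small $t$, a Chernoff bound gives $|Q|\ge M^{1-Ct}$ with probability tending to one. Since $t$ is arbitrary, the claim follows. ∎

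**Proof of Lemma 4.** Error terms for vectors are entrywise. Sets of size outside $[1,2m]$ have probability $O(e^{-cM})=o(\nu^2)$, even conditionally on $A_j$, and can be ignored.

Let $\mathbf X_F$ be the design restricted to $F$, and let $e^F=Y-\mathbf X_F\beta_F$. For $J\subseteq[N]$, let $w^J$ and $\Gamma^J$ be the versions of $w$ and $\Gamma$ computed on $J$. For $l\in F$, put
$$U_l^J=\frac1{|J|}\sum_{i\in J}X_i^{(l)}e_i^F=w_l^J+\sum_{k\notin F}\Gamma_{lk}^J\beta_k,$$
and write $U=U^{[N]}$. If all entries of $w^J$ and $\Gamma^J$ are $O(\nu)$, a Neumann series shows that the fit on $(J,F)$ has predictions
$$\mathbf X_F\big(\beta_F+U^J-\Gamma_{FF}^JU^J\big)+O(M^3\nu^3),\tag{14}$$
and clipping is inactive. This condition holds for $J=[N]$. It also holds for a uniform $I\not\ni i$, except with probability $N^{-3}$, by Hoeffding's (1963) inequality for sampling without replacement. In particular, $\varepsilon=O(M\nu)\to0$.

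Now average the $i$th entry of (14) over $I\not\ni i$. First,
$$\mathbb E[U_l^I\mid i\notin I]=U_l-X_i^{(l)}e_i^F/N+O(\nu/N).$$
Second, for $l\ne k$, the covariance of $\Gamma_{lk}^I$ and $U_k^I$ is $O(1/N)$ times the empirical covariance of $X^{(l)}X^{(k)}$ and $X^{(k)}e^F$ over $[N]\setminus\{i\}$. That empirical covariance is $O(\nu)$, because $(X^{(k)})^2=1$. Hence the average of $\Gamma_{lk}^IU_k^I$ is $\Gamma_{lk}U_k+O(\nu/N)$. Let $\Pi_F$ be the projection onto the columns in $F$. Comparing with (14) for $J=[N]$ gives
$$\bar\mu_F=\Pi_FY-\frac{|F|}Ne^F+o(\nu^2).\tag{15}$$

For $j\notin F$, let
$$\tilde{\mathbf x}_j=(\mathrm{Id}-\Pi_F)\mathbf x_j=\mathbf x_j-\mathbf X_F\Gamma_{Fj}+O(M^2\nu^2).$$
The vector $(\Pi_{F\cup j}-\Pi_F)Y$ equals $\tilde{\mathbf x}_j$ times the coefficient of $j$ in the full-sample fit on $F\cup j$. That coefficient is $V_j(F)+O(M\nu^2)$. The middle terms of (15) for $F\cup j$ and $F$ differ by $O(1/N+M|\beta_j|/N)$. Therefore
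$$\bar\mu_{F\cup j}-\bar\mu_F=\big(V_j(F)+o(\nu)\big)\tilde{\mathbf x}_j+o(\nu^2+\beta_j^2).\tag{16}$$
In particular, $\|D_j\|^2=(\mathbb EV_j(F))^2+o(\nu^2+\beta_j^2)$.

Let $j\notin F'$. By (14) and (15), $Y-\bar\mu_{F'}=e^{F'}-\mathbf X_{F'}U'+O(M^2\nu^2)$, where $U'$ has entries $O(\nu)$. We also have $\langle e^{F'},\mathbf x_j\rangle=V_j(F')$ and $\langle e^{F'},\mathbf x_l\rangle=\beta_l\mathbf 1(l\notin F')+O(\nu)$. Hence
$$\langle Y-\bar\mu_{F'},\tilde{\mathbf x}_j\rangle=V_j(F')-\sum_{l\in F\setminus F'}\beta_l\Gamma_{lj}+O(M^2\nu^2)=V_j(F\cup F')+o(\nu).\tag{17}$$
Finally, $\bar\mu=\mathbb E\bar\mu_{F'}+q_jD_j$, so
$$\xi_j=2\,\mathbb E\langle Y-\bar\mu_{F'},\ \bar\mu_{F\cup j}-\bar\mu_F\rangle-q_j\|D_j\|^2 .$$
Substituting (16) and (17) completes the proof. ∎
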